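\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\LDK}{\mathrm{LD}_{\mathrm{known}}}
\newcommand{\LDS}{\mathrm{LD}_{\mathrm{set}}}
\newcommand{\Rk}{\mathrm R^{\mathrm{known}}}
\newcommand{\Rs}{\mathrm R^{\mathrm{set}}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\kl}{\mathrm{kl}}

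\title{Learning with Multiple Correct Answers:\\ Minimax Regret under Mistake-Known and Set-Valued Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic online learning when an instance may have several correct labels. Under mistake-known feedback, the learner sees one correct label and is told whether its own answer was correct. For a class of dimension $d$ with $K$ labels, Pour, Mansouri and Ben-David proved a regret bound of $O(\sqrt{dKT\log T})$ over $T$ rounds, against a lower bound of $\Omega(\sqrt{dT})$. We prove a bound that does not depend on $K$ and show that it is optimal: the worst-case regret over classes of dimension $d$ is $\Theta(T^{(d+1)/(d+2)})$, with universal constants. We also show that the factor $\sqrt K$ in the earlier bound is necessary, although finite classes admit regret $2\sqrt{T\ln|\cH|}$ for every $K$. Under set-valued feedback, we show that the worst-case regret is $\Theta(\sqrt{dT})$. The two feedback models are therefore separated by a power of $T$, already in dimension one.
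\end{abstract}

\section{Introduction}

A prompt can have many good completions, and a specification can be met by many programs. In such tasks a learner succeeds by producing any member of a set of correct answers. Its training signal usually describes only a small part of that set.

Pour, Mansouri and Ben-David \cite{PMB} formalized this as an online problem over a class $\cH$ of functions $h:\cX\to2^{\cY}$, with three kinds of feedback:
\begin{itemize}
\item \emph{Mistake-unknown feedback}, which consists of one correct label;
\item \emph{Mistake-known feedback}, which adds a bit saying whether the prediction was correct; and
\item \emph{Set-valued feedback}, which consists of all the correct labels.
\end{itemize}
For each model they found a Littlestone-type dimension that equals the optimal deterministic mistake bound in the realizable case. In the agnostic case, they showed that mistake-unknown regret can be linear in the horizon $T$ in dimension one. For the other two models they proved the regret bounds
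\[
O\Big(\sqrt{\LDK(\cH)\,|\cY|\,T\log T}\Big)\qquad\text{and}\qquad O\Big(\sqrt{\LDS(\cH)\,T\log T}\Big).
\]
The first bound is vacuous when there are more labels than rounds, as is typical in language generation. The lower bound available for dimension $d$ was $\Omega(\sqrt{dT})$, inherited from single-label learning. This left open whether the number of labels matters at all, and also whether the dimension alone guarantees any sublinear regret. We answer both questions.

\paragraph{Our Contributions.} In each item, $d$ is the dimension for the feedback model in question.
\begin{itemize}[leftmargin=*]
\item {\bf Mistake-known.}
\begin{itemize}
\item {\bf The minimax rate.} Every class has regret at most $6\,T^{(d+1)/(d+2)}$, whatever its label space (Theorem~\ref{thm:upper}). For every $d,T\ge1$, some class forces regret $\frac1{16}T^{(d+1)/(d+2)}$ (Theorem~\ref{thm:lower}). \emph{This is our main result. It determines the best possible bound in terms of $d$ and $T$, up to a universal constant.}
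\item {\bf A prescribed number of labels.} With $2\le K\le T/d$ labels, the regret is $O\big(\sqrt{dKT\log(eT/(dK))}\big)$. It can be $\Omega(\sqrt{dKT})$ whenever $d\ge20\log_2T$ (Theorems~\ref{thm:upper} and~\ref{thm:K}).
\item {\bf Finite classes.} The regret is at most $2\sqrt{T\ln|\cH|}$, with no dependence on $K$. A similar bound holds for infinite classes whose membership functions have finite Littlestone dimension (Theorem~\ref{thm:finite}).
\end{itemize}
\item {\bf Set-valued.} We give an algorithm with regret $O(\sqrt{dT})$, which is optimal (Theorem~\ref{thm:set}).
\item {\bf Batch learning.} We remove the logarithmic factor from the agnostic set-valued sample complexity bound of \cite{PMB} (Corollary~\ref{cor:batch}).
\end{itemize}

\begin{remark}
Together with the linear lower bound of \cite{PMB}, these results give the worst-case regret over classes of dimension at most $d$ in all three models, for all $1\le d\le T$:
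\begin{center}
\begin{tabular}{lll}
\hline
Feedback & Bound in \cite{PMB} & Worst-case regret\\
\hline
Mistake-unknown & $\Omega(T)$ & $\Theta(T)$\\
Mistake-known & $O(\sqrt{d|\cY|T\log T})$ & $\Theta(T^{(d+1)/(d+2)})$\\
Set-valued & $O(\sqrt{dT\log T})$ & $\Theta(\sqrt{dT})$\\
\hline
\end{tabular}
\end{center}
Individual classes can be easier, as the constant-regret examples of \cite{PMB} show.
\end{remark}

\subsection{Related Works}

Joshi et al.\ \cite{Joshi} and Shao et al.\ \cite{Shao} study learning from one correct answer without the mistake bit. Raman, Subedi and Tewari \cite{RST} study set-valued feedback for single-label hypotheses. Hanneke et al.\ \cite{PAC} develop a PAC theory for full sets, for bandit feedback and for single correct answers, under a bound on the number of correct labels. To our knowledge, the two regret bounds of \cite{PMB} displayed above were the best available for general classes.

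Building experts from a realizable learner goes back to Ben-David, P\'al and Shalev-Shwartz \cite{BPS}. Like \cite{PMB}, we use the version of Hanneke et al.\ \cite{HMRST}. The resulting logarithmic factor was removed for binary classes by Alon et al.\ \cite{Alon}, and for multiclass learning by Ashkezari and Ben-David \cite{AB}. Our Lemma~\ref{lem:pool} is a sampling form of the one-sided fractional cover of \cite{AB}. Theorem~\ref{thm:set} extends their theorem to multi-label classes, and it uses their observation that an expert's extra correct predictions can be controlled through its total loss. Their proof goes through minimax duality. Ours uses a tree of exponential-weights learners, in the manner of algorithmic chaining \cite{CGGG}.

For single-label classes under bandit feedback, finite bandit Littlestone dimension gives regret $\tilde O(\sqrt T)$ on any label space \cite{RRSMT}. Theorem~\ref{thm:lower} shows that the analogous statement fails here. The exponent $(d+1)/(d+2)$ is familiar from Lipschitz bandits \cite{KSU}, and our upper bound makes the same trade between accuracy and the number of arms. Theorem~\ref{thm:K} is related to the tight lower bound of Chase, Ito and Mehalel \cite{CIM} for bandits with expert advice. That bound uses an adaptive adversary, whereas we need advice that is fixed in advance, so we argue directly.

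\section{Learning Setup}\label{sec:setup}

We use the model of \cite{PMB}. Let $\cX$ be a domain, $\cY$ a label set, and $\cH$ a nonempty class of functions $\cX\to2^{\cY}$. The set $\cY$ is finite unless stated otherwise, and the horizon $T$ is known. An adversary fixes instances $x_t\in\cX$ and sets $S_t\subseteq\cY$ for $t\in[T]$ before the game starts. In round $t$ the learner sees $x_t$, predicts $\hat y_t\in\cY$, possibly at random, and incurs loss $\id[\hat y_t\notin S_t]$. It then receives feedback:
\begin{itemize}
\item \textbf{(Mistake-known).} It sees $\id[\hat y_t\notin S_t]$ and a label $y_t\in S_t$, also fixed in advance.
\item \textbf{(Set-valued).} It sees $S_t$.
\end{itemize}

\begin{definition}[Optimal Regret]
For the two models, $\Rk(T,\cH)$ and $\Rs(T,\cH)$ denote
\[
\inf_{\text{learners}}\ \sup_{\text{sequences}}\ \left(\E\sum_{t=1}^T\id[\hat y_t\notin S_t]-\min_{h\in\cH}L_h\right),
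\qquad\text{where } L_h:=\sum_{t=1}^T\id[h(x_t)\ne S_t].
\]
\end{definition}

\noindent\textbf{Notations.} Round $t$ is \emph{clean} for $h$ if $h(x_t)=S_t$. We write $\binom Ad$ for the family of $d$-element subsets of $A$. The relative entropy of $\Ber(p)$ with respect to $\Ber(q)$ is $\kl(p,q)$. It satisfies
\begin{equation}\label{eq:kl}
p\ln(1/q)-\ln2\ \le\ \kl(p,q)\ \le\ \frac{(p-q)^2}{q(1-q)}.
\end{equation}

We use the following standard results.

\begin{lemma}[Bandit algorithms; see {\cite[Chapters 4 and 5]{BC}}]\label{lem:bandit}
Suppose that losses in $[0,1]$ and all advice are fixed in advance, and that the learner sees only the loss of the action it plays.
\begin{enumerate}[label=(\roman*)]
\item With $N$ actions, expected regret $\sqrt{8NT}$ against the best action is achievable (the INF algorithm \cite{INF}).
\item With $K$ actions and $N$ experts who recommend actions, expected regret $\sqrt{2KT\ln N}$ against the best expert is achievable (the EXP4 algorithm \cite{ACFS}).
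\end{enumerate}
\end{lemma}

\begin{lemma}[Exponential weights]\label{lem:hedge}
Let $\phi_1,\dots,\phi_T\in\mathbb R^N$ and $\eta>0$. Let $w_t$ be the distribution with $w_t(i)\propto\exp(-\eta\sum_{s<t}\phi_s(i))$. Then
\[
\sum_t\langle w_t,\phi_t\rangle\le\min_i\sum_t\phi_t(i)+\frac{\ln N}\eta+\kappa\eta\sum_t\langle w_t,\phi_t^2\rangle,
\]
with $\kappa=1/2$ if all $\phi_t(i)\ge0$, and with $\kappa=1$ if all $\eta\phi_t(i)\ge-1$.
\end{lemma}

The second lemma follows by applying $e^{-z}\le1-z+\kappa z^2$ to each increment of the logarithm of the total unnormalized weight.

\section{Combinatorial Parameters}\label{sec:dim}

We treat the two dimensions together. In the mistake-known model, an \emph{observation} is a label $z\in\cY$, and $h$ is \emph{consistent} with $(x,z)$ if $z\in h(x)$. In the set-valued model, an observation is a set $z\subseteq\cY$, and $h$ is consistent with $(x,z)$ if $z=h(x)$. The observation $z_t$ of round $t$ is $y_t$ or $S_t$, respectively. In both cases it does not depend on the learner's predictions.

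\begin{definition}[Mistake-Known and Set-Valued Littlestone Dimensions \cite{PMB}]
Consider a complete tree in which every internal node carries an instance and has one outgoing edge for each $a\in\cY$. Every edge also carries an observation. The tree is \emph{shattered} by $\cH$ if, for every root-to-leaf path $(x_i,a_i,z_i)_{i\le n}$, some $h\in\cH$ is consistent with every $(x_i,z_i)$ and has $a_i\notin h(x_i)$ for every $i$. The supremum of the depths of shattered trees is $\LDK(\cH)$ or $\LDS(\cH)$, according to the model.
\end{definition}

A \emph{rule} $F$ maps a finite sequence of instance--observation pairs, called its memory, and a new instance to a label. A sequence $(x_i,z_i)_{i\le n}$ is a \emph{mistake chain} for $F$ if some $h\in\cH$ is consistent with all its pairs and
\[
F\big((x_j,z_j)_{j<i},\,x_i\big)\notin h(x_i)\qquad\text{for all }i\le n.
\]
The next lemma restates the realizable characterization of \cite{PMB} in the form we need.

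\begin{lemma}\label{lem:chain}
In either model, $\cH$ has dimension at most $d$ if and only if some rule has no mistake chain of length $d+1$.
\end{lemma}
\begin{proof}
Following the predictions of any rule down a shattered tree of depth $d+1$ produces a mistake chain of that length.

Conversely, suppose the dimension is at most $d$, and give the empty class dimension $-1$. For $V\subseteq\cH$, let $V(x,a,z)$ consist of those $h\in V$ that are consistent with $(x,z)$ and have $a\notin h(x)$. If $V$ has dimension $k\ge0$, then for every $x$ there is a label $a$ such that all the classes $V(x,a,z)$ have dimension less than $k$. Otherwise we could join shattered trees of depth $k$ under the root $x$. Let $F$ start from $V=\cH$, predict such a label $a$, and pass to $V(x,a,z)$ when $(x,z)$ enters its memory. It predicts arbitrarily if $V=\emptyset$. Along a mistake chain, the witnessing hypothesis stays in $V$ while the dimension drops at each step.
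\end{proof}

Fix such a rule $F$. For $I\subseteq[T]$, let $E_I$ be the expert that predicts $F((x_s,z_s)_{s\in I,\,s<t},x_t)$ in round $t$. For $U\subseteq[T]$, define the pool
\[
\cE(U):=\{E_I: I\subseteq U,\ |I|\le d\}.
\]
The \emph{deficit} of an expert relative to $h$ is the number of rounds that are clean for $h$ and on which the expert errs. An expert with deficit $M$ has total loss at most $L_h+M$.

\begin{lemma}[cf.\ \cite{Alon,AB}]\label{lem:pool}
Let $\cH$ have dimension at most $d$, where $d\ge1$, and let $d/T\le\eps\le1$. Put each round into $U$ independently with probability $p=d/(\eps T)$. Then $\E|\cE(U)|\le(e/\eps)^d$. Moreover, for every sequence and every $h\in\cH$, the least deficit of an expert in $\cE(U)$ has expectation at most $\eps T$.
\end{lemma}
\begin{proof}
For the size,
\[
\E|\cE(U)|\le\sum_{i\le d}\binom Tip^i\le\eps^{-d}\sum_{i\le T}\binom Ti(\eps p)^i=\eps^{-d}(1+d/T)^T\le(e/\eps)^d.
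\]
For the deficit, start with $I=\emptyset$ and scan the rounds in order. Let $m_t=1$ if round $t$ is clean for $h$ and the current $E_I$ errs in it, and let $m_t=0$ otherwise. Add $t$ to $I$ if $m_t=1$ and $t\in U$. The rounds in $I$ form a mistake chain, so $|I|\le d$. The final $E_I$ therefore lies in $\cE(U)$, and its deficit is $\sum_tm_t$. Since $m_t$ depends only on $U\cap[t-1]$, we have $p\,\E\sum_tm_t=\E|I|\le d$.
\end{proof}

\section{Agnostic Online Multi-label Learning}\label{sec:agnostic}

We begin with a class that is hard under mistake-known feedback. We then show that no class of the same dimension is harder, and we examine the roles of $|\cY|$ and $|\cH|$. Set-valued feedback comes last.

\subsection{A Hard Hypothesis Class}\label{sec:hard}

Fix $d\ge1$ and a domain $\cX$ with at least $d$ points. There are two kinds of labels: three \emph{tags} $\{1,2,3\}$, and the \emph{keys} $\binom{\cX}d$. For $D\subseteq\cX$ and $g:\cX\to\{1,2,3\}$, define
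\[
h_{D,g}(x):=\begin{cases}\{g(x)\}\cup\binom{D\setminus\{x\}}d&\text{if }x\in D,\\[2pt]\{g(x)\}\cup\binom{\cX}d&\text{if }x\notin D.\end{cases}
\]
Let $\cH_d(\cX)$ be the class of all these hypotheses.

In the realizable case, a rejected key proves that the current instance lies in $D$, and $d$ such instances make a key that works on all new instances. In the agnostic case, the adversary puts an $\eps$ fraction of the rounds in $D$ and rejects all keys on half of the other rounds. A rejection is then weak evidence of membership in $D$. A key assembled from past rounds lies inside $D$ with probability about $\eps^d$, and recognizing such a key takes about $\eps^{-2}$ trials. This suggests regret $\eps T$ for $T\approx\eps^{-(d+2)}$. The difficulty in proving it is that testing one key also leaks information about which rounds to use in later keys. We handle this by enlarging $D$ to a random set in which the membership of each round is independent of that round's feedback.

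\begin{theorem}\label{thm:lower}
For all $d,T\ge1$ there is a finite domain $\cX$ such that $\cH=\cH_d(\cX)$ satisfies $\LDS(\cH)\le\LDK(\cH)\le d$ and
\[
\Rk(T,\cH)\ge\frac1{16}\,T^{\frac{d+1}{d+2}}.
\]
\end{theorem}

\begin{proof}
Let $M=64dT^2$, $\cX=[T]\times[M]$ and $\eps=\frac18T^{-1/(d+2)}$.

\textbf{The dimension.} Consider the following rule. On an instance already in memory, it returns the label stored with that instance. On a new instance, it returns the set of stored instances if there are exactly $d$ of them, and an arbitrary key otherwise. Suppose that $h_{D,g}$ witnesses a mistake chain with instances $x_1,\dots,x_{d+1}$. These instances are distinct, because stored labels are correct. A key was rejected on each of them, so they all lie in $D$. The last prediction is then $\{x_1,\dots,x_d\}\subseteq D\setminus\{x_{d+1}\}$, which is correct. This is a contradiction, so Lemma~\ref{lem:chain} gives $\LDK(\cH)\le d$. A set-valued rule can simulate any mistake-known rule by picking an element of each observed set, so $\LDS(\cH)\le\LDK(\cH)$.

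\textbf{The sequence.} For each $t$, draw independently a uniform $u_t\in[M]$, a uniform tag $y_t$, and bits $B_t\sim\Ber(\eps)$ and $\xi_t\sim\Ber(1/2)$. Let $x_t=(t,u_t)$ and $D=\{x_t:B_t=1\}$, and choose $g$ with $g(x_t)=y_t$ for all $t$. Set
\[
S_t=\begin{cases}\{y_t\}&\text{if }B_t=\xi_t=0,\\ h_{D,g}(x_t)&\text{otherwise.}\end{cases}
\]
The hypothesis $h_{D,g}$ has expected loss $(1-\eps)T/2$. By averaging over the learner's random seed, it suffices to lower bound the expected regret of a deterministic learner on this random sequence.

\textbf{Removing keys that name future instances.} Let $D_{<t}=\{x_s:s<t,\ B_s=1\}$. Modify the game so that, when $B_t=1$, only keys contained in $D_{<t}$ are accepted. In the modified game, $\hat y_t$ is independent of $(u_s)_{s>t}$. Hence the probability that it is a key containing some $x_s$ with $s>t$ is at most $d/M$. If this never happens, the two games have the same predictions and losses. Their expected total losses thus differ by at most $T\cdot dT/M=1/64$. From now on we work in the modified game.

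Let $Z_t$ be the indicator that $\hat y_t$ is a key contained in $D_{<t}$, and let
\[
r_t:=(1-B_t)\xi_t+B_tZ_t.
\]
If $\hat y_t$ is a key, it is correct exactly when $r_t=1$. If it is a tag, it is correct with conditional probability $1/3\le(1-\eps)/2$. So the expected loss in round $t$ is at least $(1+\eps)/2-\eps\,\E Z_t$, and the expected regret in the original game is at least
\begin{equation}\label{eq:hits}
\eps\sum_{t=1}^T(1-\E Z_t)-\frac1{64}.
\end{equation}
To bound $\E Z_t$, condition on all the variables $u_s$ and $y_s$. Then $\hat y_t$ is a deterministic function of $r_{<t}$.

\textbf{Enlarging $D$.} We define bits $G_t\ge B_t$ recursively. They are used only in the analysis. Let $\cF_{t-1}$ be generated by $(B_s,\xi_s,G_s)_{s<t}$, and note that $Z_t$ is $\cF_{t-1}$-measurable. We have
\[
\Pr[r_t=1\mid\cF_{t-1}]=\frac{1-\eps}2+\eps Z_t,\qquad
\pi_t:=\Pr[B_t=1\mid\cF_{t-1},r_t]=\frac{2\eps}{1+\eps}\,\id[r_t=Z_t]\le2\eps.
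\]
If $B_t=1$, set $G_t=1$. Otherwise, use a fresh coin to set $G_t=1$ with probability $(2\eps-\pi_t)/(1-\pi_t)$. Then
\begin{equation}\label{eq:topup}
\Pr[G_t=1\mid\cF_{t-1},r_t]=2\eps.
\end{equation}
Let $\bar Z_t$ be the indicator that $\hat y_t$ is a key contained in $\{x_s:s<t,\ G_s=1\}$. It is a function of $(r_s,G_s)_{s<t}$, and $Z_t\le\bar Z_t$.

\textbf{Change of measure.} Let $P$ be the law of $(r_t,G_t)_{t\le T}$. Under $P$, given $(r_s,G_s)_{s<t}$, the bit $r_t$ has mean $(1-\eps)/2+\eps\theta_t$, where
\[
0\le\theta_t:=\E[Z_t\mid(r_s,G_s)_{s<t}]\le\bar Z_t.
\]
Given this history and $r_t$, the bit $G_t$ has mean $2\eps$, by \eqref{eq:topup}. In particular, $P$ has full support.

Let $Q$ be the law under which all these bits are independent, with $r_t\sim\Ber((1-\eps)/2)$ and $G_t\sim\Ber(2\eps)$. Under $Q$, the prediction $\hat y_t$ is independent of the bits $G_s$. A key has $d$ distinct elements, so $\E_Q\bar Z_t\le(2\eps)^d\le1/4$. The chain rule and \eqref{eq:kl} give
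\[
\mathrm{KL}(Q\,\|\,P)=\sum_t\E_Q\,\kl\Big(\tfrac{1-\eps}2,\tfrac{1-\eps}2+\eps\theta_t\Big)
\le5\eps^2\sum_t\E_Q\bar Z_t\le\tfrac54\,T(2\eps)^{d+2}=\tfrac54\cdot4^{-(d+2)}<\tfrac1{50}.
\]
By Pinsker's inequality, $P$ and $Q$ have total variation distance at most $1/10$. Hence $\E Z_t\le\E_P\bar Z_t\le0.35$. This holds for every value of the variables on which we conditioned. Since $\eps T\ge1/8$, the quantity \eqref{eq:hits} is at least $0.65\,\eps T-1/64\ge\eps T/2$, as claimed.
\end{proof}

\begin{remark}
The proof is unchanged if $\cX$ merely contains $[T]\times[M]$. So the single class $\cH_d(\mathbb N^2)$, which has countably many labels, satisfies the lower bound for all $T$ at once.
\end{remark}

\subsection{Agnostic Online Learning Under Mistake-Known Feedback}\label{sec:known}

The learner of \cite{PMB} runs EXP4 with the labels as actions and the whole pool $\cE([T])$ as experts. To avoid paying for the labels, we use the experts themselves as actions. The whole pool is too large for this, but Lemma~\ref{lem:pool} provides one whose expected size is bounded in terms of $d$ and the accuracy alone.

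\begin{theorem}\label{thm:upper}
Let $\LDK(\cH)\le d$, where $d\ge1$. For every label set, finite or infinite, and every $T\ge1$,
\[
\Rk(T,\cH)\le6\,T^{\frac{d+1}{d+2}}.
\]
If $|\cY|=K\le T/d$, then also $\Rk(T,\cH)\le3\sqrt{dKT\ln(eT/(dK))}$.
\end{theorem}

\begin{proof}
Let $\eps=eT^{-1/(d+2)}$. If $\eps\ge1$, the first bound exceeds $T$. Otherwise $T>e^{d+2}$, so $\eps T>e^{d+2}>d$, and we may draw $U$ as in Lemma~\ref{lem:pool}. Run the algorithm of Lemma~\ref{lem:bandit}(i) with action set $\cE(U)$, and predict as the selected expert does. The learner can compute every expert's prediction from the instances and the past labels $y_s$. Given $U$, the experts' losses are fixed in advance, and the mistake bit reveals the loss of the selected expert. By Lemma~\ref{lem:pool} and Jensen's inequality, the expected regret is at most
\[
\eps T+\sqrt{8T(e/\eps)^d}=(e+\sqrt8)\,T^{\frac{d+1}{d+2}}.
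\]
For the second bound, take $\eps=\sqrt{dK/T}\in[d/T,1]$ and apply Lemma~\ref{lem:bandit}(ii) with actions $\cY$ and experts $\cE(U)$. The expected regret is at most $\sqrt{dKT}+\sqrt{2dKT\ln(e/\eps)}$, and $1\le\ln(e/\eps)\le\ln(eT/(dK))$.
\end{proof}

\noindent{\bf The factor $\sqrt{|\cY|}$ is necessary.} The class in Section~\ref{sec:hard} has very many labels. The next theorem applies to a prescribed number of them. We split the labels into two halves and let the target select a codeword. Every correct label reveals the half in which the current symbol of that codeword lies. A few reliable observations of this kind leave only a short list of codewords. Corrupting rounds, however, makes the revealed labels independent of the codeword, and the learner then faces a bandit problem. The proof appears in Appendix~\ref{app:K}.

\begin{theorem}\label{thm:K}
There is a universal constant $c>0$ with the following property. For all positive integers $d,K,T$ with $2\le K\le T/d$ and $d\ge20\log_2T$, there is a class $\cH$ with at most $K$ labels such that $\LDK(\cH)\le d$ and
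\[
\Rk(T,\cH)\ge c\sqrt{dKT}.
\]
\end{theorem}

A condition of the form $d=\Omega(\log T)$ is needed for such a bound to hold over the whole range of $K$. Indeed, the bound is linear in $T$ at $K=\lfloor T/d\rfloor$, and Theorem~\ref{thm:upper} rules this out when $d=o(\log T)$.

\medskip
\noindent{\bf Square-root regret independent of label set size.} The dependence on $|\cY|$ disappears if we measure the class by its cardinality, or by how hard it is to learn to check an answer. Let $\mathrm{LD}_{\in}(\cH)$ be the usual Littlestone dimension of the binary class $\{(x,y)\mapsto\id[y\in h(x)]:h\in\cH\}$.

\begin{theorem}\label{thm:finite}
Every finite class satisfies $\Rk(T,\cH)\le2\sqrt{T\ln|\cH|}$. Every class with $\mathrm{LD}_{\in}(\cH)\le k$, where $1\le k\le T$, satisfies
\[
\Rk(T,\cH)\le k+2\sqrt{kT\ln(2eT/k)}.
\]
\end{theorem}

The learner draws its label from a log-optimal distribution, as in portfolio theory \cite[Chapter 16]{CT}. Choosing an exploration distribution by convex optimization is also familiar from contextual bandits \cite{Dudik}, where it bounds the variance by $O(|\cY|)$. Here only the hypotheses that contain $y_t$ need importance weighting, and this makes the variance constant.

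\begin{proof}
Suppose that $N\ge2$ experts announce sets $A_{t,i}\subseteq\cY$ after seeing $x_t$. Let $w_t$ be the exponential weights, with $\eta=\sqrt{\ln(N)/T}$, for the estimates $\phi_t$ defined below. Draw $\hat y_t$ from a distribution $p_t$ that maximizes $\sum_{i:A_{t,i}\ne\emptyset}w_t(i)\ln p(A_{t,i})$ over all distributions $p$ on $\cY$. A maximizer exists and gives positive mass to every nonempty $A_{t,i}$. The derivative at $p_t$ towards any point mass is nonpositive, so
\begin{equation}\label{eq:kkt}
\sum_{i:\,y\in A_{t,i}}\frac{w_t(i)}{p_t(A_{t,i})}\le1\qquad\text{for every }y\in\cY.
\end{equation}
From the feedback, the learner computes
\[
\phi_t(i):=\begin{cases}1&\text{if }y_t\notin A_{t,i},\\ \id[\hat y_t\in A_{t,i}\setminus S_t]/p_t(A_{t,i})&\text{if }y_t\in A_{t,i}.\end{cases}
\]
Write $\E_t$ for expectation given all randomness before round $t$. Since $y_t$ is fixed in advance,
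\begin{equation}\label{eq:mean}
\E_t\phi_t(i)=\begin{cases}1&\text{if }y_t\notin A_{t,i},\\ p_t(A_{t,i}\setminus S_t)/p_t(A_{t,i})&\text{if }y_t\in A_{t,i}.\end{cases}
\end{equation}
Applying \eqref{eq:kkt} to each $y\in S_t$, and then to $y_t$, gives
\begin{align*}
\E_t\langle w_t,\phi_t\rangle&\ge1-\sum_{y\in S_t}p_t(y)\sum_{i:\,y\in A_{t,i}}\frac{w_t(i)}{p_t(A_{t,i})}\ge1-p_t(S_t),\\
\E_t\langle w_t,\phi_t^2\rangle&\le1+\sum_{i:\,y_t\in A_{t,i}}\frac{w_t(i)}{p_t(A_{t,i})}\le2.
\end{align*}
Taking expectations in Lemma~\ref{lem:hedge} with $\kappa=1/2$, we obtain
\begin{equation}\label{eq:setexperts}
\E\sum_t\id[\hat y_t\notin S_t]\le\E\min_i\sum_t\phi_t(i)+2\sqrt{T\ln N}.
\end{equation}

For the first claim, the case $|\cH|=1$ is trivial. Otherwise let expert $h$ announce $h(x_t)$. By \eqref{eq:mean}, $\E_t\phi_t(h)\le\id[h(x_t)\ne S_t]$, and the claim follows from \eqref{eq:setexperts}.

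For the second claim, each expert runs the binary Standard Optimal Algorithm \cite{Lit} on its own memory. It announces the set of labels $y$ for which $(x_t,y)$ is predicted to be positive. After round $t$, for each distinct nonempty announced set $A$, the learner draws an independent auxiliary label $g_t(A)\sim p_t(\cdot\mid A)$. An expert is indexed by a set $I\subseteq[T]$ with $|I|\le k$ and a vector $\beta\in\{0,1\}^I$, so $N\le(2eT/k)^k$. After a round $t\in I$ in which it announced $A$, the expert stores the positive example $(x_t,y_t)$ if $\beta_t=1$. If $\beta_t=0$ and $A\ne\emptyset$, it stores the negative example $(x_t,g_t(A))$.

Fix $h\in\cH$, and construct an index $i^*=(I,\beta)$ round by round. The set $A$ that this expert announces in round $t$ is determined by the past. If $t$ is clean for $h$ and $y_t\notin A$, add $t$ to $I$ with $\beta_t=1$. If $t$ is clean, $y_t\in A$ and $g_t(A)\notin S_t$, add $t$ to $I$ with $\beta_t=0$. Every stored example is labeled according to $h$ and was mispredicted, so $|I|\le k$. On a clean round, \eqref{eq:mean} shows that $\E_t\phi_t(i^*)$ is the conditional probability that $t$ is added to $I$. On any other round it is at most $1$. Thus $\E\sum_t\phi_t(i^*)\le k+L_h$, and \eqref{eq:setexperts} finishes the proof.
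\end{proof}

\subsection{Agnostic Online Learning Under Set-Valued Feedback}\label{sec:set}

When $S_t$ is revealed, the learner sees the loss of every expert. It can then use the pools of Lemma~\ref{lem:pool} at all accuracies $4^{-j}$ together, and pay at each level only for the difference from the previous level.

\begin{theorem}\label{thm:set}
Let $\LDS(\cH)\le d$, where $1\le d\le T$. For every label set, finite or infinite,
\[
\Rs(T,\cH)\le47\sqrt{dT}.
\]
\end{theorem}

The proof appears in Appendix~\ref{app:set}. Binary single-label classes of Littlestone dimension $d$ give a matching lower bound of $\Omega(\sqrt{dT})$ \cite{BPS}. Combining our results, the class $\cH_1(\mathbb N^2)$ has set-valued regret $O(\sqrt T)$ and mistake-known regret $\Theta(T^{2/3})$.

\section{A Consequence for the Batch Setup}\label{sec:batch}

The usual online-to-batch conversion \cite{CCG} turns Theorem~\ref{thm:set} into the following bound. It saves a factor $\log(d/\eps^2)$ in the leading term of the corresponding bound in \cite{PMB}. We take $\cX$ countable to avoid questions of measurability.

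\begin{corollary}\label{cor:batch}
Let $\LDS(\cH)\le d$, where $d\ge1$, and let $\eps,\delta\in(0,1)$. Given $O((d+\log(1/\delta))/\eps^2)$ independent samples from any distribution on $\cX\times2^{\cY}$, a learner can output a randomized predictor $f$ that satisfies, with probability at least $1-\delta$,
\[
\Pr[f(x)\notin S]\le\inf_{h\in\cH}\Pr[h(x)\ne S]+\eps.
\]
\end{corollary}
\begin{proof}
Run the learner of Theorem~\ref{thm:set} on $T\ge d$ samples. Let $f_t$ be its randomized predictor in round $t$, averaged over all of its internal randomness. Let $\ell_t$ be the probability, given the sample, that $f_t(x_t)\notin S_t$. Fix $h$ within $\eps/2$ of the infimum. For every sample, $\sum_t\ell_t\le L_h+47\sqrt{dT}$. Given the earlier samples, the variable $\ell_t-\id[h(x_t)\ne S_t]\in[-1,1]$ has mean $\Pr[f_t(x)\notin S]-\Pr[h(x)\ne S]$. By Azuma's inequality, with probability at least $1-\delta$, the error of the uniform mixture of $f_1,\dots,f_T$ is at most
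$\Pr[h(x)\ne S]+47\sqrt{d/T}+\sqrt{8\ln(1/\delta)/T}$.
\end{proof}

\section{Conclusion}

We determined the worst-case agnostic regret, as a function of the dimension and the horizon, under mistake-known and set-valued feedback. Adding the mistake bit to one correct label gives sublinear regret on every label space, but the dimension enters the exponent of $T$. Revealing the whole set restores the rate of single-label learning.

We have not determined the mistake-known rate exactly when the number of labels $K$ is prescribed as well. For $d\ge20\log_2T$ and $K\le T/d$, our bounds differ by a factor of order $\sqrt{\log(eT/(dK))}$. For smaller $d$, it remains open how the regret grows from $\sqrt{dT}$ to $T^{(d+1)/(d+2)}$ as $K$ increases.

\appendix
\section{Missing Proofs from Section~\ref{sec:agnostic}}

\subsection{Proof of Theorem~\ref{thm:K}: Lower Bound with $K$ Labels}\label{app:K}

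For $K<12$, the claim follows from the $\Omega(\sqrt{dT})$ lower bound for binary single-label classes \cite{BPS}. For such classes $\LDK$ is the Littlestone dimension, and we can take $S_t=\{y_t\}$. So assume $K\ge12$. By decreasing $K$ by one if necessary, assume also that $K$ is even.

Split $\cY=[K]$ into two \emph{halves} of size $K/2$, and let $\cX=[T]$. Put $n=\lfloor d/4\rfloor$ and $N=2^n$. The assumptions give $T\ge240$, and hence
\[
n\ge4\log_2T\ge28,\qquad nK\le T,\qquad K^2\le T^2\le2^{n/2}.
\]

\textbf{A code.} There are words $c_1,\dots,c_N\in\cY^T$ with the following two properties.
\begin{enumerate}[label=(\alph*)]
\item For any $2n$ distinct coordinates and any choice of a half at each of them, fewer than $2n$ indices $a$ have $c_a$ in the chosen half at all these coordinates.
\item For any $b\in\cY^T$, fewer than $K^2$ indices $a$ have $c_a(t)=b(t)$ for at least $6T/K$ values of $t$.
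\end{enumerate}
To see this, draw all symbols independently and uniformly. Property (a) fails with probability at most
\[
T^{2n}N^{2n}2^{-2n(2n-1)}\le2^{-3n^2/2+2n}<1/2.
\]
A fixed $b$ agrees with a random word in at least $6T/K$ coordinates with probability at most $(e/6)^{6T/K}\le2^{-6T/K}$, by the Chernoff bound. So (b) fails with probability at most $K^TN^{K^2}2^{-6TK}\le2^{-4TK}<1/2$.

\textbf{The class.} For $a\in[N]$, let $\cH^a$ consist of all $h$ such that, for every $t$, the set $h(t)$ contains $c_a(t)$ and lies within one half. Let $\cH=\bigcup_a\cH^a$.

We define a rule recursively. Call an index $a$ \emph{alive} if, for every stored pair $(x_i,y_i)$, the label $c_a(x_i)$ lies in the half of $y_i$ and differs from the rule's prediction at step $i$. On a stored instance, the rule returns the stored label. On a new instance $x$, it returns $c_a(x)$ for the least alive $a$, or an arbitrary label if there is none.

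In a mistake chain witnessed by some $h\in\cH^{a^*}$, the instances are distinct and $a^*$ stays alive. After $2n$ steps, fewer than $2n$ indices are alive, by (a). Every further step removes at least one. The chain therefore has length at most $4n-2\le d$, and Lemma~\ref{lem:chain} gives $\LDK(\cH)\le d$.

\textbf{The sequence.} Let $\eps=\frac1{20}\sqrt{nK/T}$ and $x_t=t$. Under the law $P_0$, rounds are independent and $y_t$ is uniform on $\cY$. The set $S_t$ lies in the half of $y_t$, contains $y_t$, and contains each other label of that half independently with probability $1/2$. The law $P_a$ is the same, except that this probability is $1/2+\eps$ for the label $c_a(t)$.

Under $P_a$, all labels other than $c_a(t)$ are equally likely to belong to $S_t$. The label $c_a(t)$ is more likely to do so, by $\eps(K/2-1)/K\ge\eps/4$. Define $h(t)=S_t$ if $c_a(t)\in S_t$, and $h(t)=\{c_a(t)\}$ otherwise. Then $h\in\cH^a$ and $L_h=\sum_t\id[c_a(t)\notin S_t]$.

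Fix a learner, and let $A_a=\sum_t\id[\hat y_t=c_a(t)]$. Since $\hat y_t$ is independent of $(y_t,S_t)$, the expected regret under $P_a$ is at least
\begin{equation}\label{eq:gap}
\frac\eps4\,(T-\E_aA_a).
\end{equation}

\textbf{Change of measure.} Let $\Omega_a$ be the event $A_a\ge6T/K$. By (b), fewer than $K^2$ of these events occur at once. So some index $a$ has $P_0(\Omega_a)\le K^2/N\le2^{-n/2}$. Fix this $a$.

Consider the learner's seed and its transcript, stopped after the $\lceil6T/K\rceil$-th round in which $\hat y_t=c_a(t)$, or at time $T$ if there is no such round. They determine whether $\Omega_a$ occurs. The feedback in a round has the same conditional law under $P_a$ and $P_0$ unless $\hat y_t=c_a(t)$. In that case the relative entropy is at most $\kl(\frac12+\eps,\frac12)\le4\eps^2$. By the chain rule and data processing,
\[
\kl\big(P_a(\Omega_a),P_0(\Omega_a)\big)\le4\eps^2\cdot\frac{7T}K=0.07\,n.
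\]
Now \eqref{eq:kl} and $n\ge28$ give
\[
P_a(\Omega_a)\le\frac{0.07\,n+\ln2}{(n/2)\ln2}<\frac12.
\]
Outside $\Omega_a$ we have $A_a<6T/K\le T/2$. Hence \eqref{eq:gap} is at least $\eps T/16=\sqrt{nKT}/320$. Since $n\ge d/5$, the theorem follows.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:set}: Set-Valued Regret Upper Bound}\label{app:set}

Let $\lambda_j=2^j\sqrt{d/T}$, and let $m\ge0$ be the largest integer with $\lambda_m\le1$. Draw independent uniform variables $\omega_t\in[0,1]$. Define
\[
\cE_0=\{E_\emptyset\},\qquad\cE_j=\cE(\{t:\omega_t\le\lambda_j^2\})\quad(1\le j\le m).
\]
These pools are nested. For $j\ge1$, Lemma~\ref{lem:pool} applies to $\cE_j$ with $\eps=4^{-j}$.

\textbf{The algorithm.} Form a tree whose nodes at depth $j$ are the tuples $(e_0,\dots,e_j)\in\cE_0\times\dots\times\cE_j$. In every round, each node outputs a distribution on labels. A leaf outputs the prediction of its last expert. An internal node outputs a weighted mixture of the outputs of its children. The learner samples from the output of the root.

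For a node or an expert $v$, let $\ell_t(v)$ be the probability that its output lies outside $S_t$. Write $\ell(v)=(\ell_t(v))_{t\le T}$ and $L(v)=\sum_t\ell_t(v)$. A node $v=(e_0,\dots,e_{j-1})$ weights its children $u$ by exponential weights $w_t$, with rate $\eta=\lambda_j/8$ and losses
\[
\phi_t(u)=\delta_t(u)+\lambda_j|\delta_t(u)|,\qquad\text{where }\delta_t(u)=\ell_t(u)-\ell_t(e_{j-1}).
\]

\textbf{A bound for every path.} For a node $v=(e_0,\dots,e_j)$, set
\[
\Psi(v):=L(v)+\lambda_j\|\ell(v)-\ell(e_j)\|_1.
\]
Let $v$ have depth $j-1$, and let $u=(v,e_j)$ be a child of $v$. We have $|\phi_t|\le2|\delta_t|\le2$. Hence $\eta|\phi_t|\le1$ and $\eta\phi_t^2\le\frac12\lambda_j|\delta_t|$. Since $\lambda_j/2=\lambda_{j-1}$, Lemma~\ref{lem:hedge} with $\kappa=1$ gives
\[
\sum_t\big\langle w_t,\ \delta_t+\lambda_{j-1}|\delta_t|\big\rangle\le\sum_t\phi_t(u)+\frac{8\ln|\cE_j|}{\lambda_j}.
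\]
Add $L(e_{j-1})$ to both sides. Convexity of the absolute value on the left and the triangle inequality on the right yield
\[
\Psi(v)\le\Psi(u)+\lambda_j\|\ell(e_j)-\ell(e_{j-1})\|_1+\frac{8\ln|\cE_j|}{\lambda_j}.
\]
At a leaf $\Psi=L(e_m)$, and at the root $\Psi\ge L(\mathrm{root})$. Therefore every path $(e_0,\dots,e_m)$ satisfies
\begin{equation}\label{eq:path}
L(\mathrm{root})\le L(e_m)+\sum_{j=1}^m\lambda_j\|\ell(e_j)-\ell(e_{j-1})\|_1+8\sum_{j=1}^m\frac{\ln|\cE_j|}{\lambda_j}.
\end{equation}

\textbf{Choosing the path.} Fix $h\in\cH$. Let $e_j^*$ be an expert of least deficit in $\cE_j$, and let $M_j$ be that deficit. Then $\E M_j\le4^{-j}T$ for $0\le j\le m$, trivially so for $j=0$. Let $W_j$ count the rounds that are not clean for $h$ and on which $e_j^*$ is correct. Then $L(e_j^*)-L_h=M_j-W_j$, and the $\ell_1$ distance from $\ell(e_j^*)$ to $(\id[h(x_t)\ne S_t])_{t\le T}$ is $M_j+W_j$.

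Let $\tau$ be the first $j$ with $W_j\ge M_j$, or $m$ if there is none. Take $e_j=e^*_{\min(j,\tau)}$, which is allowed because the pools are nested. For $j<\tau$ we have $M_j+W_j\le2M_j$. Using the triangle inequality and $\lambda_j+\lambda_{j+1}=3\lambda_j$, we get
\begin{align*}
L(e_m)-L_h+\sum_{j=1}^m\lambda_j\|\ell(e_j)-\ell(e_{j-1})\|_1
&\le M_\tau-W_\tau+\lambda_\tau(M_\tau+W_\tau)+6\sum_{j<\tau}\lambda_jM_j\\
&=(1-\lambda_\tau)(M_\tau-W_\tau)+2\lambda_\tau M_\tau+6\sum_{j<\tau}\lambda_jM_j\\
&\le M_m+6\sum_{j=0}^m\lambda_jM_j.
\end{align*}
The last step holds because $M_\tau-W_\tau\le0$ unless $\tau=m$.

It remains to take expectations. Since $\lambda_m>1/2$, we have $\E M_m\le d/\lambda_m^2\le4d\le4\sqrt{dT}$. Also, $\lambda_j\E M_j\le2^{-j}\sqrt{dT}$. Lemma~\ref{lem:pool} and Jensen's inequality give $\E\ln|\cE_j|\le d(1+j\ln4)$. By \eqref{eq:path}, the expected regret against $h$ is at most
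\[
\Big(4+12+8\sum_{j\ge1}2^{-j}(1+j\ln4)\Big)\sqrt{dT}=(24+16\ln4)\sqrt{dT}\le47\sqrt{dT}.
\]
This proves the theorem.\hfill\qed

\end{document}
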